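# Demographic Parity Tails, One Threshold at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity on the tails asks that predictions have the same distribution in all sensitive groups above a given level. Le Nhat, Denis and Hebiri (2026) identified the best regressor under this constraint by passing to a Wasserstein barycenter problem and then to a problem on quantile functions. We give a short, self-contained proof of their theorem that needs neither reduction. The squared loss is an integral of classification losses, and one identity shows that their predictor is optimal for each of them. The argument also gives uniqueness and the exact condition for the existence of a minimizer, which corrects the original condition in two boundary cases.

## 1. Introduction

A score often affects people only once it crosses some level, for instance when it triggers a medical follow-up or opens access to a benefit. *Demographic Parity* (DP) requires the whole distribution of the score to be the same in all sensitive groups, which may be more than such an application needs. The *DP-tails* constraint of Le Nhat et al. (2026) requires parity only above a level $\alpha$, and fixes the proportion $p$ of predictions that do not exceed $\alpha$. Their main result (Theorem 2.5 of that paper) describes the optimal rule. In each group, the lowest fraction $p$ of the scores is capped at $\alpha$. Every other score is replaced by the average of the group quantiles at the same rank, floored at $\alpha$.

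In this paper we prove that result directly. The constraint is a list of conditions on the events $\{g>t\}$, one for each $t$, and the risk of a predictor $g$ is an integral over $t$ of a cost attached to the same events. It is therefore enough to compare two predictors at one threshold at a time.

**Contributions.** **i)** We prove the theorem using only the probability integral transform and Tonelli's theorem. Its barycenter statement then follows from the definition of the Wasserstein distance. **ii)** We replace the density assumption by the absence of atoms, and show that the minimizer is unique when it exists. **iii)** We determine exactly when it exists. The non-existence clause of the original statement fails in two boundary cases (Remark 2.4), and we prove it in all the others.

**Related work.** The optimal regressor under full DP is due to Chzhen et al. (2020) and Le Gouic et al. (2020), who used optimal transport (OT). Feng et al. (2026) extend the OT approach to other losses. Charpentier et al. (2026) treat parity at finitely many thresholds by discretization and Lagrangian duality.

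The only earlier proof of the DP-tails theorem that we know is in Appendix A of Le Nhat et al. (2026). It uses the existence of optimal transport maps to pass from predictors to laws (their Lemma A.1), and identifies the feasible laws (Lemma A.2). It then applies the quantile formula for the Wasserstein distance and identifies the feasible quantile functions through generalized inverses (Lemma A.3). Finally, it solves the resulting problem and bounds the approximation error by a case analysis (Lemma A.4). We use none of these lemmas and neither of the two OT results. The formula for the optimal predictor is theirs.

Our ingredients have known sources. The integral representation of the squared loss is a case of the mixture representations of Ehm et al. (2016). Replacing an event by the top-ranked event of equal probability is the Neyman–Pearson argument, or bathtub principle (Lieb and Loss, 2001, Theorem 1.14). The closest argument to ours is that of Gaucher et al. (2023). Under full DP, they show that thresholding the optimal fair regressor gives an optimal fair classifier, by reducing to group-wise thresholds and optimizing over their common rank. Divol and Gaucher (2024) show, in the unaware setting, that nested optimal fair classifiers determine the optimal fair regressor. We apply this point of view to the DP-tails constraint, and we prove each step that we use.

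**Notation.** For a predictor $g$, we write $\nu_{g|s}$ for the law of $g(X,S)$ given $S=s$ and $F_{g|s}$ for its cumulative distribution function (CDF). Its quantile function is $Q_{g|s}(u)=\inf\{y: F_{g|s}(y)\ge u\}$. The indicator of an event $A$ is $\mathbf 1_A$, and $h(p+)$ is the right limit at $p$ of a monotone function $h$.

## 2. Statistical setting and optimal rule

This section recalls the problem, states the theorem and compares it with the original statement.

**Regression under DP-tails.** Let $X\in\mathbb R^d$ be a feature vector and $S$ a sensitive attribute in a finite set $\mathcal S$, with $p_s=\mathbb P(S=s)>0$. Let $f^*(X,S)=\mathbb E[Y\mid X,S]$ be the regression function of a response $Y$.

**Assumption 2.1 (No atoms).** Each $\nu_{f^*|s}$ is atomless and has a finite second moment.

This is weaker than the assumption of Le Nhat et al. (2026), who ask for a density and a finite second moment. Fix $\alpha\in\mathbb R$ and $p\in[0,1]$.

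**Definition 2.2 (DP-tails; Le Nhat et al., 2026).** The class $\mathcal F_\alpha^p$ of fair predictors consists of the measurable $g:\mathbb R^d\times\mathcal S\to\mathbb R$ such that
$$
F_{g|s}(\alpha)=p\quad\text{and}\quad F_{g|s}(t)=F_{g|s'}(t)\qquad\text{for all } t\ge\alpha,\ s,s'\in\mathcal S .
$$

Up to an additive constant, least squares regression over this class is the problem
$$
(\mathcal P):\qquad \inf_{g\in\mathcal F_\alpha^p}\mathcal E(g),\qquad \mathcal E(g)=\mathbb E\big[(f^*(X,S)-g(X,S))^2\big].
$$

Let $\mathcal M_\alpha^p$ be the set of families $(\nu^++\nu_s^-)_{s\in\mathcal S}$ of the following form. The positive measure $\nu^+$ has mass $1-p$ and is concentrated on $(\alpha,\infty)$. Each positive measure $\nu_s^-$ has mass $p$ and is concentrated on $(-\infty,\alpha]$. The associated *barycenter problem* is to minimize
$$
\mathcal B\big((\nu_s)_s\big)=\sum_{s\in\mathcal S}p_s\,\mathcal W_2^2(\nu_{f^*|s},\nu_s)
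$$
over $\mathcal M_\alpha^p$. Here $\mathcal W_2^2(\mu,\nu)\in[0,\infty]$ is the infimum of $\int (z-y)^2\,d\pi(z,y)$ over all couplings $\pi$ of $\mu$ and $\nu$.

**Characterization of the optimal predictor.** On $(0,1)$, put $q_s=Q_{f^*|s}$ and $\bar q=\sum_s p_sq_s$. For $\xi\ge0$, define
$$
Q_s^\xi(u)=\begin{cases}\min\{\alpha,q_s(u)\}, & u\le p,\\ \max\{\alpha+\xi,\bar q(u)\}, & u>p,\end{cases}
\qquad
g^{*,\xi}_{\alpha,p}(x,s)=Q_s^\xi\circ F_{f^*|s}\circ f^*(x,s),
$$
and set $g^*_{\alpha,p}=g^{*,0}_{\alpha,p}$. The ranks $u=0$ and $u=1$ occur with probability zero, so the values assigned there do not matter.

**Theorem 2.3 (Optimal DP-tails fair prediction).** *Under Assumption 2.1, the following hold.*

*(i) For every $\xi>0$, we have $g^{*,\xi}_{\alpha,p}\in\mathcal F_\alpha^p$ and*
$$
\big|\mathcal E(g^{*,\xi}_{\alpha,p})-\mathcal E(g^*_{\alpha,p})\big|\le 2\xi\,\mathcal E(g^*_{\alpha,p})^{1/2}+\xi^2=O(\xi)\qquad(\xi\to0).
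$$

*(ii) The value of $(\mathcal P)$ is $\mathcal E(g^*_{\alpha,p})$, and any minimizer equals $g^*_{\alpha,p}$ almost surely.*

*(iii) If $p=1$ or $\alpha\le\bar q(p+)$, then $g^*_{\alpha,p}\in\mathcal F_\alpha^p$, so it solves $(\mathcal P)$. Otherwise $(\mathcal P)$ has no minimizer.*

*(iv) The value of the barycenter problem is given by the conditional laws of $g^*_{\alpha,p}$:*
$$
\inf_{\mathcal M_\alpha^p}\mathcal B=\mathcal B\big((\nu_{g^*_{\alpha,p}|s})_s\big)=\mathcal E(g^*_{\alpha,p}).
$$

The proof is in Appendix A, and its idea is as follows. At threshold $t$, a predictor $g$ selects the individuals with $g>t$ and gains $f^*-t$ on each of them. For given selection rates, it is best to select from the top of each group. If $t\ge\alpha$, the rates are equal and at most $1-p$. One then selects whole ranks $u>p$, and rank $u$ is worth selecting when $\bar q(u)>t$. If $t<\alpha$, the rates need only be at least $1-p$. One then selects all ranks $u>p$, and anyone else with $f^*>t$. In both cases the best selection is $\{g^*_{\alpha,p}>t\}$.

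**Remark 2.4 (The existence condition).** Le Nhat et al. (2026) state (iii) with the condition $\alpha\le\bar q(p)$. Their existence clause follows from ours, since $\bar q(p)\le\bar q(p+)$ for $p<1$. Their non-existence clause follows as well, except when $\bar q(p)<\alpha\le\bar q(p+)$ or $p=1$. In these two cases, (iii) shows that a minimizer does exist.

For example, let every $\nu_{f^*|s}$ be uniform on $[0,1]\cup[2,3]$, so that $\bar q(1/2)=1$ and $\bar q(1)=3$. For $(\alpha,p)=(3/2,1/2)$ or $(4,1)$ we have $\alpha>\bar q(p)$, yet $f^*$ itself is fair. The two conditions agree whenever $p<1$ and each $\nu_{f^*|s}$ has an interval as its support.

**Remark 2.5 (The barycenter formulation).** Parts (ii) and (iv) show that the two problems have the same value. This is Theorem 2.4 of Le Nhat et al. (2026), which is the starting point of their proof and a consequence of ours. The value is unchanged if the closed support of $\nu^+$ is required to lie in $(\alpha,\infty)$, because the upper part of the law of $g^{*,\xi}_{\alpha,p}$ is carried by $[\alpha+\xi,\infty)$.

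## 3. Conclusion

The DP-tails predictor is optimal because each of its level sets solves a constrained selection problem. Integrating over the level gives the value of $(\mathcal P)$, and the equality case gives uniqueness and the existence criterion. We have not revisited the finite-sample guarantees of Le Nhat et al. (2026). It would be interesting to know whether the same approach handles parity on a union of intervals, a question raised in their paper.

## Impact Statement

This work concerns the proof of an existing result. It introduces no new fairness criterion or algorithm.

## References

Charpentier, A., Denis, C., Elie, R., Hebiri, M., and Hu, F. Fair regression under localized demographic parity constraints. arXiv:2603.25224, 2026.

Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. Fair regression with Wasserstein barycenters. In *NeurIPS*, 2020. arXiv:2006.07286.

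Divol, V. and Gaucher, S. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78(3), 2016. arXiv:1503.08195.

Feng, Y., Wang, W., Wong, R. K. W., and Zhang, X. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.

Gaucher, S., Schreuder, N., and Chzhen, E. Fair learning with Wasserstein barycenters for non-decomposable performance measures. In *AISTATS*, 2023. arXiv:2209.00427.

Le Gouic, T., Loubes, J.-M., and Rigollet, P. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

Le Nhat, S., Denis, C., and Hebiri, M. Demographic parity tails for regression. arXiv:2604.02017, 2026.

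Lieb, E. H. and Loss, M. *Analysis*. American Mathematical Society, 2nd edition, 2001.

---

# Supplementary Materials

**Appendix overview.** Section A.1 sets up the notation, Section A.2 makes the comparison at one threshold, and Section A.3 deduces Theorem 2.3.

## A. Proof of the optimal rule

### A.1 Technical tools

Let $Z=f^*(X,S)$, and let $U=F_{f^*|S}(Z)$ be its rank within its group. Since $F_{f^*|s}$ is continuous, $F_{f^*|s}(q_s(u))=u$ on $(0,1)$. Hence $q_s$ and $\bar q$ are strictly increasing. If $V$ is uniform on $(0,1)$, then $q_s(V)$ has law $\nu_{f^*|s}$. So, given $S=s$, the pair $(Z,U)$ is distributed as $(q_s(V),V)$. Therefore
$$
U\text{ is uniform and independent of }S,\qquad Z=q_S(U)\ \text{ a.s.},\qquad \mathbb E[Z\mid U]=\bar q(U). \tag{1}
$$
In particular, $Z$ and $\bar q(U)$ are both atomless and square integrable. We discard the null event on which $U\notin(0,1)$ or $Z\neq q_S(U)$.

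For $\xi\ge0$, the prediction $G^\xi=g^{*,\xi}_{\alpha,p}(X,S)$ is the square integrable variable
$$
G^\xi=\min\{\alpha,Z\}\,\mathbf 1_{\{U\le p\}}+\max\{\alpha+\xi,\bar q(U)\}\,\mathbf 1_{\{U>p\}}. \tag{2}
$$
For $\xi=0$, its level sets are
$$
\{G^0>t\}=\begin{cases}\{U>p\}\cup\{Z>t\}, & t<\alpha,\\ \{U>p\}\cap\{\bar q(U)>t\}, & t\ge\alpha.\end{cases} \tag{3}
$$

Let $G$ be any real random variable defined jointly with $(Z,S)$. Call it *admissible* if the numbers $\mathbb P(G\le t\mid S=s)$ are

- at most $p$ when $t<\alpha$;
- at least $p$, and the same for all $s$, when $t\ge\alpha$.

If $g\in\mathcal F_\alpha^p$, then $g(X,S)$ is admissible because CDFs are nondecreasing. The variable $G^0$ is admissible by (1) and (3).

### A.2 Comparison at one threshold

**Lemma A.1.** *If $G$ is admissible and $t\in\mathbb R$, then*
$$
\mathbb E\big[(Z-t)\mathbf 1_{\{G>t\}}\big]\le \mathbb E\big[(Z-t)\mathbf 1_{\{G^0>t\}}\big],
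$$
*with equality only if $\mathbf 1_{\{G>t\}}=\mathbf 1_{\{G^0>t\}}$ almost surely.*

*Proof.* Put $u_s=\mathbb P(G\le t\mid S=s)$ and
$$
A=\{G>t\},\qquad B=\{U>u_S\},\qquad A^*=\{G^0>t\}.
$$
Let $c_s=q_s(u_s)$ if $0<u_s<1$, and $c_s=0$ otherwise. Let $W=Z$ if $t<\alpha$, and $W=\bar q(U)$ if $t\ge\alpha$. Then
$$
\mathbb E\big[(Z-t)(\mathbf 1_{A^*}-\mathbf 1_A)\big]
=\mathbb E\big[(Z-c_S)(\mathbf 1_B-\mathbf 1_A)\big]+\mathbb E\big[(W-t)(\mathbf 1_{A^*}-\mathbf 1_B)\big]. \tag{4}
$$
Indeed, $A$ and $B$ have the same probability in each group, which lets us replace $t$ by $c_S$ in the first term. For $t\ge\alpha$ the $u_s$ are all equal, so $A^*$ and $B$ depend on $U$ alone. By (1), this lets us replace $Z$ by $\bar q(U)$ in the second term.

The first integrand on the right of (4) is nonnegative. In a group with $0<u_s<1$, we have $B=\{Z>c_s\}$ because $q_s$ is strictly increasing. In any other group, $A$ and $B$ coincide almost surely.

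The second integrand is also nonnegative. By admissibility and (3),
$$
\begin{aligned}
B&\supset\{U>p\}\quad\text{and}\quad A^*=\{U>p\}\cup\{W>t\} &&\text{if } t<\alpha,\\
B&\subset\{U>p\}\quad\text{and}\quad A^*=\{U>p\}\cap\{W>t\} &&\text{if } t\ge\alpha.
\end{aligned}
$$
In both cases, $W>t$ on $A^*\setminus B$ and $W\le t$ on $B\setminus A^*$.

This proves the inequality. Since $Z-c_S$ and $W-t$ are almost surely nonzero, equality forces $\mathbf 1_A=\mathbf 1_B=\mathbf 1_{A^*}$ almost surely. ∎

### A.3 Proof of Theorem 2.3

For real $z$ and $y$,
$$
(z-y)^2=2\int_{\mathbb R}(z-t)\big(\mathbf 1_{\{z>t\}}-\mathbf 1_{\{y>t\}}\big)\,dt ,
$$
because the integrand is $|z-t|$ between $y$ and $z$ and zero elsewhere. By Tonelli's theorem and Lemma A.1,
$$
\mathbb E\big[(Z-G)^2\big]\ge \mathbb E\big[(Z-G^0)^2\big]=\mathcal E(g^*_{\alpha,p})\qquad\text{for every admissible }G. \tag{5}
$$
The right-hand side is finite, so equality in (5) forces equality in Lemma A.1 for almost every $t$. In that case $G=G^0$ almost surely, since
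$$
\mathbb E|G-G^0|=\int_{\mathbb R}\mathbb E\big|\mathbf 1_{\{G>t\}}-\mathbf 1_{\{G^0>t\}}\big|\,dt=0 .
$$

**Proof of (i).** Let $\xi\ge0$. By (2), for $t\ge\alpha$ the event $\{G^\xi>t\}$ depends on $U$ alone, so it is independent of $S$. Hence
$$
g^{*,\xi}_{\alpha,p}\in\mathcal F_\alpha^p\iff \mathbb P(G^\xi>\alpha)=1-p. \tag{6}
$$
This holds for $\xi>0$, because then $\{G^\xi>\alpha\}=\{U>p\}$. Moreover $|G^\xi-G^0|\le\xi$. Expanding the square and applying the Cauchy–Schwarz inequality gives the stated bound.

**Proof of (ii).** By (5), the value of $(\mathcal P)$ is at least $\mathcal E(g^*_{\alpha,p})$. Letting $\xi\to0$ in (i) gives the reverse inequality. A minimizer achieves equality in (5), so it equals $g^*_{\alpha,p}$ almost surely.

**Proof of (iii).** By (ii), a minimizer exists if and only if $g^*_{\alpha,p}\in\mathcal F_\alpha^p$. By (6) and (3), this means that $\bar q>\alpha$ almost everywhere on $(p,1)$. As $\bar q$ is strictly increasing, this happens exactly when $p=1$ or $\bar q(p+)\ge\alpha$.

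**Proof of (iv).** Let $(\nu_s)_s$ be either a member of $\mathcal M_\alpha^p$ or the family $(\nu_{g^*_{\alpha,p}|s})_s$. Take any couplings $\pi_s$ of $\nu_{f^*|s}$ and $\nu_s$. Draw $S$, and then draw $(Z,G)$ from $\pi_S$. The pair $(Z,S)$ has its original law and $G$ is admissible, so (5) applies. Taking the infimum over the couplings gives
$$
\mathcal B\big((\nu_s)_s\big)\ge\mathcal E(g^*_{\alpha,p}).
$$
Conversely, using the conditional laws of $(Z,G^\xi)$ as couplings gives
$$
\mathcal B\big((\nu_{g^{*,\xi}_{\alpha,p}|s})_s\big)\le\mathcal E(g^{*,\xi}_{\alpha,p})\qquad\text{for all }\xi\ge0 .
$$
Taking $\xi=0$ proves the second equality in (iv). For $\xi>0$, the family on the left belongs to $\mathcal M_\alpha^p$ by (i), and letting $\xi\to0$ proves the first. ∎
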